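\documentclass[onecolumn]{autart}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}

\title{Economic MPC of Linear Storage Systems with Strongly Convex Input Costs: Near-Optimality without Terminal Conditions for Almost Every Recoverable Periodic Demand}
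\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the stage cost of economic model predictive control (EMPC) does not depend on the state, the optimal periodic orbits often form a continuum, and guarantees based on a turnpike at a single orbit do not apply. This paper analyses the ordinary one-step scheme, without terminal conditions, in this situation. The system is linear with no eigenvalue other than $1$ on the unit circle, the constraints are compact, convex and recoverable, and the cost is convex and strongly convex in the input. For periodic data, we show that the influence of the terminal cost converges, as the horizon $N$ grows, to an explicit number. It is zero exactly when all linear storage functions agree up to constants on the optimal set, which is the case for almost every demand profile. The closed-loop average cost then tends to the optimum and, for polytopic constraints, the optimal set is practically asymptotically stable. If the eigenvalue $1$ is semisimple or absent, the loss per step is $O(\log^2N/N)$ for almost every profile. For quadratic programs it is $O(1/N)$, and this order is attained. For non-periodic data, the regret per step vanishes with $N$ on average over one constant demand offset. Exceptional demands do exist: on a network of eight tanks, the loss is bounded away from zero for all $N\geq5$.
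\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

In its simplest form, economic model predictive control (EMPC) minimises the operating cost over the next $N$ steps, applies the first input, and repeats. This form needs no offline design, so it remains usable when tariffs and demands change. In water distribution networks (WDNs) and other storage systems, the operating cost is paid for flows and not for levels. Shifting an optimal periodic level trajectory by a constant gives another optimal one as long as the tanks allow it. The optimal orbits therefore often form a continuum.

\citet{arastou2026} singled out this feature. They proved convergence to the set of optimal steady states when that set is imposed as a terminal constraint. They obtained Lyapunov stability by adding a state penalty, and treated periodic data by committing to a whole period of inputs at once. Their storage function is built from a Lagrange multiplier, and they note that this multiplier need not be unique. Their work leaves open whether the simplest scheme, with none of these additions, performs well.

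We show that the non-uniqueness of the multiplier is the only obstacle. All positive results concern linear systems with no unit-circle eigenvalue other than $1$, compact convex constraints with a recoverability property, and convex costs that are strongly convex in the input (Assumptions~\ref{ass:cost}--\ref{ass:rec}). Forecasts within the horizon are exact. The contributions are:

\begin{itemize}
\item \emph{An exact criterion.} For periodic data, the influence of the terminal cost on the value function converges to
\[
\omega=\max\{\ip{p-p'}{x-x'}\;:\;p,p'\in\Pc^\star,\ x,x'\in\X^\star\},
\]
where $\Pc^\star$ is the set of linear storage functions and $\X^\star$ is the optimal set. For almost every demand profile $\omega=0$. Whenever $\omega=0$, the average cost tends to the optimum as $N\to\infty$ (Theorem~\ref{thm:limit}) and, for polytopic constraints, the optimal set is practically asymptotically stable (Theorem~\ref{thm:stab}).

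\item \emph{The generic rate.} If the eigenvalue $1$ is semisimple or absent, the loss per step is $O(\log^2N/N)$ for almost every profile, and $O(1/N)$ for quadratic programs (Theorem~\ref{thm:rate}). The order $1/N$ is attained on an open set of demands (Proposition~\ref{prop:sharp}).

\item \emph{Non-periodic data.} For arbitrary cost and demand sequences that stay recoverable under small constant demand offsets, the regret per step decays polynomially in $N$ on average over the offset (Theorem~\ref{thm:tv}).

\item \emph{Failure at exceptional demands.} There is a tank network with positive tariffs and a strongly convex input cost on which the scheme loses a fixed amount per step for every $N\geq5$ (Proposition~\ref{prop:fail}).
\end{itemize}

Guarantees for EMPC were first obtained with terminal conditions \citep{diehl2011,angeli2012}. They now cover general optimal regimes and non-minimal periodic orbits \citep{dong2018,mair2026}, and terminal ingredients derived from a given policy \citep{msaad2026}. Without terminal conditions, near-optimality and practical stability follow from strict dissipativity, or from a turnpike property, at one steady state \citep{gruene2013,gruene2014} or one time-varying trajectory \citep{gruene2020}. Dissipativity with respect to sets was studied by \citet{martin2019}, and turnpikes for costs that do not observe the whole state by \citet{gruene2018} and \citet{pighin2020}. Our criterion contains the case of a unique optimal orbit, and shows that a unique storage function serves equally well.

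\citet{mueller2016} found a finite-state example in which EMPC postpones a move forever because of the phase at which the horizon ends. The known remedies change the scheme, by applying several inputs at once or by discounting the stage cost \citep{schwenkel2024,mair2025}. Our counterexamples transplant this waiting mechanism to strongly convex problems. Our theorems show that, in the present class, it can cause a non-vanishing loss only on a null set of periodic demands.

Regret bounds for predictive control usually rest on the decay of perturbations along optimal trajectories \citep{lin2022}. Here a shift in level can persist over the whole horizon. With linear switching costs, receding horizon control is near-optimal in one dimension and can fail in several \citep{lin2012}. Exact forecast horizons for storage are characterised by \citet{prat2024}, who also show that they need not exist. To our knowledge, no earlier result gives near-optimality of the unmodified scheme for general coupled storages with hard constraints and a continuum of optimal orbits.

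Several of our tools have a history. The monotonicity of the product of price and state deviations is classical in growth theory \citep{cass1976}. That prices may converge although states do not is the theme of dual turnpike theory on the von Neumann facet \citep{mckenzie1986,yano1998}. Generic uniqueness is derived from the differentiability of a convex function as in \citet{mane1996}, and averaging over a small perturbation follows \citet{spielman2004}. The rate proof adapts the argument of \citet{nash1958}. The step that connects these ideas to EMPC is an inequality between four optimal trajectories (Lemma~\ref{lem:four}).

Section~\ref{sec:problem} states the problem. Section~\ref{sec:analysis} treats performance and stability, and Section~\ref{sec:tv} removes periodicity. Section~\ref{sec:cases} contains the two examples and Section~\ref{sec:concl} concludes.

\section{Problem Statement}\label{sec:problem}

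Consider the system
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+d_t,\qquad x_t\in\X\subset\R^n,\quad u_t\in\U\subset\R^m,
\end{equation}
with stage costs $\ell_t(x,u)$. We call the known signal $d_t\in\R^n$ the demand. A trajectory on $[t,s]$ consists of states $x_t,\dots,x_s$ and inputs $u_t,\dots,u_{s-1}$ that satisfy the dynamics. It is \emph{admissible} if they all satisfy the constraints. Norms are Euclidean, $D$ is the diameter of $\X$, and $\Delta f_k=f_{k+1}-f_k$. The oscillation $\osc f$ is the supremum minus the infimum of $f$ over the set where it is finite.

\begin{assumption}\label{ass:cost}
The sets $\X$ and $\U$ are compact and convex. There are $\bar\ell,\alpha>0$ such that, for all $t$, the function $\ell_t$ is continuous on $\X\times\U$, $\osc\ell_t\le\bar\ell$, and $\ell_t(x,u)-\frac\alpha2\|u\|^2$ is convex.
\end{assumption}

\begin{assumption}\label{ass:spec}
The matrix $A$ has no eigenvalue on the unit circle other than $1$.
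\end{assumption}

Let $\nu$ be the size of the largest Jordan block of the eigenvalue $1$, with $\nu=1$ if there is none. For an integer $\tau\ge1$, let $\F_t$ be the compact convex set of initial states of admissible trajectories on $[t,t+\tau]$.

\begin{assumption}[Recoverability]\label{ass:rec}
There are $\tau\ge1$ and $r>0$ such that $\F_0\neq\emptyset$ and, for all $t$, every $x\in\F_t$ starts an admissible trajectory on $[t,t+\tau]$ that ends at the centre of a closed ball of radius $r$ contained in $\F_{t+\tau}$.
\end{assumption}

Thus every $x\in\F_t$ starts an admissible trajectory on $[t,\infty)$, and any such trajectory satisfies $x_k\in\F_k$ for all $k$.

\begin{remark}
The main case is a network of tanks, where $A=I$, $\nu=1$ and $\ell_t$ depends on $u$ alone. Assumption~\ref{ass:rec} holds with $\tau=1$ if costly emergency inputs can always move the levels away from their bounds. Larger $\tau$ leaves room for demand peaks above the pump capacity. The cost $c_t^\top u_t+(u_t-u_{t-1})^\top W(u_t-u_{t-1})$, $W\succ0$, used by \citet{arastou2026} satisfies Assumptions~\ref{ass:cost} and~\ref{ass:spec} with $\nu=2$, after taking $(x_t,u_{t-1})$ as the state and $u_t-u_{t-1}$ as the input. We do not assume smoothness, and constraints may be active on the optimal orbits.
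\end{remark}

Put $\mu=r/(r+D)$ and fix $\bar g\ge\tau\bar\ell/\mu$. Let $\Gc_s$ be the set of lower semicontinuous convex functions $g:\R^n\to\R\cup\{\infty\}$ with $\F_s\subseteq\dom g\subseteq\X$ and $\osc g\le\bar g$. For $g\in\Gc_s$ define
\begin{equation}\label{eq:V}
V^g_{t,s}(x)=\min\Big\{\sum_{k=t}^{s-1}\ell_k(x_k,u_k)+g(x_s)\;:\;\text{admissible on }[t,s],\ x_t=x\Big\}.
\end{equation}
At time $t$, the EMPC scheme solves \eqref{eq:V} with $s=t+N$ and applies the first input of a minimiser. The \emph{plain scheme} uses $g=0$ on $\X$. The positive results hold for every choice of terminal costs $g\in\Gc_{t+N}$. We measure the influence of this choice by
\begin{equation}\label{eq:rho}
\rho_{t,s}=\sup_{g,g'\in\Gc_s}\osc_{\F_t}\big(V^g_{t,s}-V^{g'}_{t,s}\big)\quad(s-t\ge\tau),\qquad \rho(N)=\sup_{t\ge0}\rho_{t+1,t+N}.
\end{equation}

The data are \emph{periodic} if $\ell_t$ and $d_t$ have a common period $T\ge1$. We then identify $d$ with the profile $(d_0,\dots,d_{T-1})\in\R^{nT}$, and ``almost every'' refers to Lebesgue measure on this space. The optimal cost per period is the convex function
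\[
\Psi(d)=\min\Big\{\sum_{t=0}^{T-1}\ell_t(x_t,u_t)\;:\;\text{admissible on }[0,T],\ x_T=x_0\Big\},
\]
and $\ell^\star=\Psi(d)/T$. The minimisers, extended periodically, are the \emph{optimal orbits}. Let $\Zc^\star_t$ be the set of their values $(x_t,u_t)$, and $\X^\star$ the set of their initial states.

A \emph{segment} is a trajectory $(y,v)$ on $[0,T]$ with $(y_t,v_t)\in\X\times\U$ for $t<T$ and no constraint on $y_T$. Let $\Pc^\star$ be the set of $p\in\R^n$ such that
\begin{equation}\label{eq:storage}
\sum_{t=0}^{T-1}\ell_t(y_t,v_t)-\Psi(d)\ \ge\ \ip{p}{y_T-y_0}\qquad\text{for all segments.}
\end{equation}
In other words, $\ip{p}{\cdot}$ is a linear storage function over one period. Finally, set
\begin{equation}\label{eq:omega}
\omega=\max\{\ip{p-p'}{x-x'}\;:\;p,p'\in\Pc^\star,\ x,x'\in\X^\star\}\ \ge0.
\end{equation}

\begin{example}
Let $x_{t+1}=x_t+u_t+d$ with $|d|<1$, $\X=\U=[-1,1]$ and $\ell(u)=|u|+u^2$. Then $\X^\star=\X$ for every $d$, so strict dissipativity at a single steady state never holds. Here $\Psi(d)=|d|+d^2$. For $d\ne0$ the set $\Pc^\star$ is a point and $\omega=0$. For $d=0$ we have $\Pc^\star=[-1,1]$ and $\omega=4$.
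\end{example}

\section{Asymptotic Performance and Stability Analysis}\label{sec:analysis}

Assumptions~\ref{ass:cost}--\ref{ass:rec} are in force throughout this section. The first two subsections do not use periodicity. The letters $C$ and $c$ denote positive constants that may change from line to line. They never depend on the horizon, the time, the initial state or the choice of $g$.

\subsection{Recursive feasibility and performance analysis}

\begin{lemma}\label{lem:osc}
For $g\in\Gc_s$ and $t\le s$, the function $V^g_{t,s}$ is convex, lower semicontinuous and finite on $\F_t$, and $\osc V^g_{t,s}\le\bar g+\tau\bar\ell$. If $s-t\ge\tau$, its domain is $\F_t$ and
\begin{equation}\label{eq:contr}
\osc V^g_{t,s}\le\tau\bar\ell+(1-\mu)\osc V^g_{t+\tau,s}.
\end{equation}
Moreover, $V^0_{t,s}\in\Gc_t$.
\end{lemma}

\noindent\textbf{Proof}. Convexity and semicontinuity are standard, and the statements on the domain follow from Assumption~\ref{ass:rec}. Let $s-t\ge\tau$ and $x,y\in\F_t$. Let $x^+$ be the state at time $t+\tau$ of an optimal trajectory from $x$, and let $y^+$ be the centre that Assumption~\ref{ass:rec} provides for $y$. Then $z=y^++(r/D)(y^+-x^+)$ lies in $\F_{t+\tau}$, and $y^+=\mu x^++(1-\mu)z$. By convexity,
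\[
V^g_{t,s}(y)-V^g_{t,s}(x)\le\tau\bar\ell+(1-\mu)\big(V^g_{t+\tau,s}(z)-V^g_{t+\tau,s}(x^+)\big),
\]
which gives \eqref{eq:contr}. For $s-t<\tau$ we have $\osc V^g_{t,s}\le\tau\bar\ell+\osc g$. Since $\tau\bar\ell\le\mu\bar g$, induction gives the bound $\bar g+\tau\bar\ell$ in general and the bound $\bar g$ for $g=0$. $\square$

The next result reduces performance to \eqref{eq:rho} by the usual telescoping argument \citep{gruene2013}.

\begin{proposition}\label{prop:perf}
Let $N>\tau$ and $x_0\in\F_0$. The scheme is recursively feasible, with $x_t\in\F_t$. For every $g'\in\Gc_{t+N}$ the closed loop satisfies
\begin{equation}\label{eq:step}
\ell_t(x_t,u_t)+V^{g'}_{t+1,t+N}(x_{t+1})\le V^{g'}_{t,t+N}(x_t)+\rho_{t+1,t+N},
\end{equation}
and for every $H\ge1$,
\begin{equation}\label{eq:regret}
\sum_{t=0}^{H-1}\ell_t(x_t,u_t)\le V^0_{0,H}(x_0)+2\bar g+\sum_{t=0}^{H-1}\rho_{t+1,t+N}.
\end{equation}
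\end{proposition}

\noindent\textbf{Proof}. If $x_t\in\F_t$, the problem at time $t$ is feasible. Its solution continues $x_{t+1}$ admissibly for $N-1\ge\tau$ steps, so $x_{t+1}\in\F_{t+1}$. Let $u'$ be an optimal first input for $g'$, with successor $x'\in\F_{t+1}$. If the scheme uses $g$, then
\[
\ell_t(x_t,u_t)+V^g_{t+1,t+N}(x_{t+1})\le\ell_t(x_t,u')+V^g_{t+1,t+N}(x').
\]
Replacing $g$ by $g'$ costs at most $\rho_{t+1,t+N}$, which is \eqref{eq:step}.

Take $g'=V^0_{t+N,H+N}$ and sum over $t<H$. The closed-loop cost is then at most $V^0_{0,H+N}(x_0)-V^0_{H,H+N}(x_H)+\sum_t\rho_{t+1,t+N}$. By changing its last $\min\{\tau,H\}$ inputs, a minimiser for $V^0_{0,H}(x_0)$ can be made to end in $\F_H$, at an extra cost of at most $\tau\bar\ell\le\bar g$. Since $\osc V^0_{H,H+N}\le\bar g$, \eqref{eq:regret} follows. $\square$

Note that $V^0_{0,H}(x_0)$ is the cost of a controller that knows all $H$ steps in advance.

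\subsection{Prices and the four-trajectory inequality}

Fix $s\ge t+\tau$, $x\in\F_t$ and $g\in\Gc_s$. Allow \emph{jumps} $w=(w_k)_{k=t+\tau}^s$ in the dynamics, so that $x_k=Ax_{k-1}+Bu_{k-1}+d_{k-1}+w_k$ at these times. Let $\phi(w)$ be the resulting optimal value in \eqref{eq:V}.

\begin{lemma}\label{lem:price}
There are \emph{prices} $p_{t+\tau},\dots,p_s$ with $\|p_k\|\le P:=(2\tau\bar\ell+\bar g)/r$ such that
\begin{equation}\label{eq:jump}
\phi(w)\ge V^g_{t,s}(x)-\sum_k\ip{p_k}{w_k}\qquad\text{for all }w.
\end{equation}
Every optimal trajectory satisfies, for $t+\tau\le k<s$ and $(y,v)\in\X\times\U$,
\begin{equation}\label{eq:stage}
\ell_k(y,v)-\ell_k(x_k,u_k)\ge\ip{p_{k+1}}{A(y-x_k)+B(v-u_k)}-\ip{p_k}{y-x_k}+\tfrac\alpha2\|v-u_k\|^2 .
\end{equation}
\end{lemma}

\noindent\textbf{Proof}. Consider a single jump at time $k$ with $\|w_k\|\le r$. Follow an optimal trajectory up to time $k-\tau$, where its state lies in $\F_{k-\tau}$. Then use Assumption~\ref{ass:rec}, make the jump, which lands in $\F_k$, and continue optimally. By Lemma~\ref{lem:osc}, $\phi(w)\le\phi(0)+2\tau\bar\ell+\bar g$. The convex function $\phi$ is therefore finite near $0$ and has a subgradient $-(p_k)_k$ there. This is \eqref{eq:jump}, and the single-jump bound gives $\|p_k\|\le P$.

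Replacing $(x_k,u_k)$ by $(y,v)$ in an optimal trajectory produces the jumps $w_k=y-x_k$ and $w_{k+1}=-A(y-x_k)-B(v-u_k)$. Hence \eqref{eq:jump} shows that $(x_k,u_k)$ minimises $\ell_k(y,v)+\ip{p_k}{y}-\ip{p_{k+1}}{Ay+Bv}$ over $\X\times\U$. Strong convexity in $v$ supplies the last term of \eqref{eq:stage}. $\square$

Now let $x,y\in\F_t$ and $g,g'\in\Gc_s$. Take optimal trajectories $(x^a,u^a)$ with prices $p^a$ for the four combinations of initial state and terminal cost:
\[
a=1:\ (x,g),\qquad a=2:\ (y,g'),\qquad a=3:\ (y,g),\qquad a=4:\ (x,g').
\]
By definition, $\rho_{t,s}$ is the supremum of
\[
\Gamma=V^g_{t,s}(x)+V^{g'}_{t,s}(y)-V^g_{t,s}(y)-V^{g'}_{t,s}(x).
\]

\begin{lemma}\label{lem:four}
For every $k$ with $t+\tau\le k\le s$,
\begin{equation}\label{eq:four}
\Gamma\le\ip{p^1_k-p^2_k}{x^3_k-x^4_k}.
\end{equation}
\end{lemma}

\noindent\textbf{Proof}. Follow trajectory $4$ until time $k$, jump by $x^3_k-x^4_k$, and finish along trajectory $3$ with terminal cost $g$. By \eqref{eq:jump}, this costs at least $V^g_{t,s}(x)-\ip{p^1_k}{x^3_k-x^4_k}$. Following trajectory $3$ and then trajectory $4$, with terminal cost $g'$, costs at least $V^{g'}_{t,s}(y)+\ip{p^2_k}{x^3_k-x^4_k}$. The two costs add up to $V^g_{t,s}(y)+V^{g'}_{t,s}(x)$. $\square$

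A turnpike argument makes the second factor in \eqref{eq:four} small. We only need the two factors to be nearly orthogonal at one time.

\subsection{Convergence to the optimal periodic cost}

For the rest of Section~\ref{sec:analysis} the data are periodic. Fix an optimal orbit $(x^\star,u^\star)$; its existence is part of the next lemma.

\begin{lemma}\label{lem:periodic}
The profile $d$ is an interior point of $\dom\Psi$. The set $-\Pc^\star$ is the subdifferential of $\Psi$ with respect to $d_{T-1}$, so $\Pc^\star$ is nonempty and compact. There is a periodic sequence $p^\star$ with $p^\star_0\in\Pc^\star$ such that the rotated cost
\[
L_t(y,v)=\ell_t(y,v)-\ell_t(x^\star_t,u^\star_t)+\ip{p^\star_t}{y-x^\star_t}-\ip{p^\star_{t+1}}{A(y-x^\star_t)+B(v-u^\star_t)}
\]
satisfies
\begin{equation}\label{eq:L}
L_t(y,v)\ge\tfrac\alpha2\|v-u^\star_t\|^2\qquad\text{on }\X\times\U.
\end{equation}
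The admissible trajectories on $\mathbb Z$ along which $L_t\equiv0$ are exactly the optimal orbits.
\end{lemma}

\noindent\textbf{Proof}. Fix a phase $i$ and $\|w\|\le r$. By Assumption~\ref{ass:rec}, the constraints can be met forever while $w$ is added to $d_i$ once every $\tau$ periods. Average such a trajectory over many periods and pass to a limit point. The result is an admissible periodic orbit for the profile with $w/\tau$ added to $d_i$. By convexity, $d$ is interior to $\dom\Psi$.

A segment is the same thing as an admissible periodic orbit for the profile with $y_0-y_T$ added to $d_{T-1}$. So \eqref{eq:storage} is the subgradient inequality for $-p$. Let $-(p^\star_1,\dots,p^\star_T)$ be a subgradient of $\Psi$ at $d$, and extend it periodically. The argument for \eqref{eq:stage} gives \eqref{eq:L}. Every segment satisfies
\begin{equation}\label{eq:sumL}
\sum_{t=0}^{T-1}L_t(y_t,v_t)=\sum_{t=0}^{T-1}\ell_t(y_t,v_t)-\Psi(d)-\ip{p^\star_0}{y_T-y_0},
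\end{equation}
so $L_t$ vanishes on all optimal orbits. Conversely, suppose $L_t\equiv0$ along an admissible trajectory on $\mathbb Z$. Then $u=u^\star$, and $x_t-x^\star_t$ is a solution of $e_{t+1}=Ae_t$ that is bounded on $\mathbb Z$. By Assumption~\ref{ass:spec} it is constant. The trajectory is thus periodic, and it is optimal by \eqref{eq:sumL}. $\square$

From now on, $\bar g$ is taken large enough that $-\ip{p}{\cdot}$, restricted to $\X$, belongs to $\Gc_0$ for all $p\in\Pc^\star$. Enlarging $\bar g$ can only increase $\rho$, so upper bounds remain valid for smaller $\bar g$.

The dual counterpart of the rotated cost is
\begin{equation}\label{eq:G}
G(\pi,\pi')=\max_{\text{segments}}\Big\{\ip{\pi'}{y_T-x^\star_0}-\ip{\pi}{y_0-x^\star_0}-\sum_{t=0}^{T-1}L_t(y_t,v_t)\Big\}.
\end{equation}
It is convex, Lipschitz and nonnegative. By \eqref{eq:sumL},
\begin{equation}\label{eq:Gzero}
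G(\pi,\pi)=0\iff p^\star_0+\pi\in\Pc^\star .
\end{equation}
Given an optimal trajectory on $[t,s]$ with its prices, let $k_0<\dots<k_K$ be the multiples of $T$ in $[t+\tau,s]$, and put
\[
e_j=x_{k_j}-x^\star_0,\qquad\pi_j=p_{k_j}-p^\star_0,\qquad h_j=\ip{\pi_j}{e_j}.
\]
These sequences are uniformly bounded. Summing \eqref{eq:stage} over one period shows that the piece of the trajectory on $[k_j,k_{j+1}]$ attains the maximum in $G(\pi_j,\pi_{j+1})$. Therefore
\begin{equation}\label{eq:h}
h_{j+1}-h_j=G(\pi_j,\pi_{j+1})+\sum_{k=k_j}^{k_{j+1}-1}L_k(x_k,u_k)\ \ge0 .
\end{equation}

\begin{theorem}\label{thm:limit}
Let Assumptions~\ref{ass:cost}--\ref{ass:rec} hold, let the data be periodic, and let $\bar g$ be as above. Then $\rho(N)\ge\omega$ for all $N>\tau$, and
\[
\lim_{N\to\infty}\rho(N)=\omega .
\]
For $N>\tau$ and $x_0\in\F_0$, every closed-loop trajectory satisfies
\begin{equation}\label{eq:avg}
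\ell^\star\le\limsup_{H\to\infty}\frac1H\sum_{t=0}^{H-1}\ell_t(x_t,u_t)\le\ell^\star+\rho(N).
\end{equation}
Moreover, $\omega=0$ if the optimal orbit is unique or if $\Psi$ is differentiable at $d$. In particular, $\omega=0$ for almost every profile that satisfies Assumption~\ref{ass:rec}.
\end{theorem}

\noindent\textbf{Proof}. \emph{Lower bound.} Let $p\in\Pc^\star$, $g=-\ip{p}{\cdot}$ and $x\in\X^\star$. By \eqref{eq:storage}, $V^g_{0,jT}(x)=j\Psi(d)-\ip px$, the value being attained by the optimal orbit through $x$. Hence $\rho_{0,jT}\ge\omega$. One step of dynamic programming does not increase the oscillation of a difference of value functions, so $\rho_{t-1,s}\le\rho_{t,s}$. For $jT\ge N$ this gives $\rho(N)\ge\rho_{jT-N+1,jT}\ge\omega$.

\emph{Upper bound.} Choose windows $[t,s]$ with $s-t\to\infty$, and $x,y,g,g'$ for each of them, such that $\Gamma\to\bar\rho:=\limsup_N\rho(N)$. The four sequences $h^a$ are bounded and nondecreasing. Among $\lfloor\sqrt K\rfloor$ disjoint runs of $\lfloor\sqrt K\rfloor$ periods, there is thus one on which their total increase is $O(K^{-1/2})$. Shift time by a multiple of $T$ to centre this run at $0$. Pass to a subsequence along which all states, inputs and prices converge at every time.

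By \eqref{eq:h} and Lemma~\ref{lem:periodic}, the limits of trajectories $3$ and $4$ are optimal orbits, with initial states $z,z'\in\X^\star$. The limit prices satisfy $G(\pi^a_j,\pi^a_{j+1})=0$, and Lemma~\ref{lem:four} gives
\[
\bar\rho\le\ip{\pi^1_j-\pi^2_j}{z-z'}\qquad\text{for all }j\in\mathbb Z.
\]
The prices may still oscillate, but $z-z'$ does not depend on $j$, so we can average. Let $(\bar\pi^1,\bar\pi^2)$ be a limit point of the Ces\`aro means of $(\pi^1_j,\pi^2_j)$. Convexity and continuity of $G$ give $G(\bar\pi^a,\bar\pi^a)=0$. By \eqref{eq:Gzero}, $\bar\rho\le\ip{\bar\pi^1-\bar\pi^2}{z-z'}\le\omega$.

\emph{Consequences.} The left inequality in \eqref{eq:avg} follows from \eqref{eq:storage}. The right one follows from \eqref{eq:regret} and $V^0_{0,H}(x_0)\le V^0_{0,H}(x^\star_0)+\bar g$. If $\Psi$ is differentiable at $d$, then $\Pc^\star$ is a point by Lemma~\ref{lem:periodic}. A convex function is differentiable almost everywhere in the interior of its domain \citep[Theorem~25.5]{rockafellar1970}. $\square$

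\subsection{Practical asymptotic stability with the original stage cost}

\begin{theorem}\label{thm:stab}
In the setting of Theorem~\ref{thm:limit}, let $\omega=0$. Suppose that $\X$ and $\U$ are polytopes, or that $\tau=1$. For every $\varepsilon>0$ there are $N_0$, $t_0$ and $\delta>0$ with the following property. For all $N\ge N_0$ and $x_0\in\F_0$, every closed-loop trajectory satisfies
\[
\dist\big((x_t,u_t),\Zc^\star_t\big)\le\varepsilon
\]
for all $t\ge t_0$, and for all $t\ge0$ if $\dist(x_0,\X^\star)\le\delta$.
\end{theorem}

\noindent\textbf{Proof}. We first show that the functions $V^g_{t,s}$, $s\ge t+\tau$, are equicontinuous on $\F_t$. Let $x,x'\in\F_t$ and take an optimal trajectory from $x$. Within distance $C\|x-x'\|$ of its first $\tau$ inputs, there are inputs that meet the constraints from $x'$ at times $t,\dots,t+\tau-1$. For $\tau=1$ the same input works. For polytopes this is the Lipschitz dependence of the solution set of a feasible linear inequality system on its right-hand side \citep{hoffman1952}. A jump of size at most $C\|x-x'\|$ at time $t+\tau$ rejoins the optimal trajectory. Now \eqref{eq:jump}, applied at $x'$, and the uniform continuity of the stage costs give the claim.

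Let $W^j_t(x)$ be the least value of $\sum_{k=t}^{jT-1}L_k$ over admissible trajectories on $[t,jT]$ from $x$. Up to a constant, it equals $V^g_{t,jT}(x)+\ip{p^\star_t}{x}$ with $g=-\ip{p^\star_0}{\cdot}$. It is nondecreasing in $j$, vanishes on the optimal orbits, and is bounded by Lemma~\ref{lem:osc}. So it converges uniformly on $\F_t$ to a continuous function $W_t\ge0$. The limit is periodic in $t$ and satisfies
\[
W_t(x)=\min\{L_t(x,u)+W_{t+1}(x^+)\;:\;u\in\U,\ x^+=Ax+Bu+d_t\in\F_{t+1}\}.
\]
By \eqref{eq:contr}, the function $W_t-\ip{p^\star_t}{\cdot}$ on $\F_t$ has oscillation at most $\tau\bar\ell/\mu$, so it lies in $\Gc_t$. Using it at time $t+N$ as $g'$ in \eqref{eq:step} gives
\begin{equation}\label{eq:W}
L_t(x_t,u_t)+W_{t+1}(x_{t+1})\le W_t(x_t)+\rho(N).
\end{equation}

Suppose the theorem fails for some $\varepsilon$. Then there are closed-loop trajectories with horizons $N_i\to\infty$ whose distance exceeds $\varepsilon$ at times $t_i$, where either $t_i\to\infty$, or $t_i$ is constant and the initial states tend to a point of $\X^\star$. In the first case, shift time by multiples of $T$ so that $t_i$ stays bounded, and pass to a limit. In the second case, pass to a limit and extend it to negative times by an optimal orbit. Since $\rho(N_i)\to0$, both cases give an admissible trajectory on $\mathbb Z$ that is not an optimal orbit and satisfies $L_t(x_t,u_t)+W_{t+1}(x_{t+1})\le W_t(x_t)$.

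Along this trajectory $\sum_tL_t<\infty$. By Lemma~\ref{lem:periodic}, all limit points of its shifts by whole periods towards $-\infty$ are optimal orbits. Hence $W_t(x_t)\to0$ as $t\to-\infty$. As $W_t(x_t)$ is nonnegative and nonincreasing, it vanishes identically, and so does $L_t$. This contradicts Lemma~\ref{lem:periodic}. $\square$

\subsection{Rate of convergence for almost every demand}

We speak of the \emph{QP case} if $\X$ and $\U$ are polytopes and every $\ell_t$ is quadratic.

\begin{lemma}\label{lem:growth}
For almost every profile that satisfies Assumption~\ref{ass:rec}, and every $R>0$, there is $c>0$ such that
\begin{equation}\label{eq:growth}
G(\pi,\pi)\ge c\|\pi\|^2\qquad(\|\pi\|\le R).
\end{equation}
In the QP case, the orbit $x^\star$ and a matrix $Y$ can be chosen such that, in addition,
\begin{equation}\label{eq:growthQP}
G(\pi,\pi')\ge c\|\pi'-Y^\top(\pi'-\pi)\|^2\qquad(\|\pi\|,\|\pi'\|\le R).
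\end{equation}
\end{lemma}

\noindent\textbf{Proof}. By Alexandrov's theorem, a convex function has a second-order Taylor expansion at almost every interior point of its domain \citep[Section~6.4]{evans1992}. Let $d$ be such a point of $\Psi$. For small $\vartheta\in\R^n$, let $d^\vartheta$ be the profile with $\vartheta$ added to $d_{T-1}$. An optimal orbit for $d^\vartheta$ is a segment with $y_T=y_0-\vartheta$. By \eqref{eq:sumL}, its rotated cost is $\Psi(d^\vartheta)-\Psi(d)+\ip{p^\star_0}{\vartheta}\le C\|\vartheta\|^2$. Hence
\begin{equation}\label{eq:test}
G(\pi,\pi')\ge\ip{\pi'-\pi}{y_0-x^\star_0}-\ip{\pi'}{\vartheta}-C\|\vartheta\|^2 .
\end{equation}
Taking $\pi'=\pi$ and $\vartheta$ a small negative multiple of $\pi$ gives \eqref{eq:growth}.

In the QP case, the Karush--Kuhn--Tucker (KKT) conditions show that the pairs (profile, initial state of an optimal orbit) form a finite union of polyhedra, one for each active set. Their projections cover $\dom\Psi$, so almost every $d$ is interior to one of these projections. A linear map takes the relative interior of a convex set onto that of its image \citep[Theorem~6.6]{rockafellar1970}. We can therefore choose $(d,x^\star_0)$ in the relative interior of the corresponding polyhedron, and a matrix $Y$ such that $(d^\vartheta,x^\star_0+Y\vartheta)$ stays in it for small $\vartheta$. Insert $y_0=x^\star_0+Y\vartheta$ in \eqref{eq:test}, with $\vartheta$ a small negative multiple of $\pi'-Y^\top(\pi'-\pi)$. This gives \eqref{eq:growthQP}. $\square$

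Inequality \eqref{eq:growth} controls only the slowly varying part of the prices. The next lemma says that this suffices, provided that the states vary slowly. It is proved in Appendix~\ref{app:nash}.

\begin{lemma}\label{lem:orth}
Let $d$ and $R$ be as in Lemma~\ref{lem:growth}. For $M\ge1$ put $\Lambda=1+\log M$, or $\Lambda=1$ in the QP case. For every $E>0$ there is a probability vector $(q_0,\dots,q_M)$ such that
\[
\Big|\sum_{j=0}^Mq_j\ip{\pi_j}{e_j}\Big|\le C\Big(\Lambda\sqrt{E/M}+\Lambda^2/M\Big)
\]
for all sequences $\pi,e$ that are bounded in norm by $R$ and satisfy $\sum_{j<M}\big(G(\pi_j,\pi_{j+1})+\|\Delta e_j\|^2\big)\le E$. The constant $C$ does not depend on $M$ or $E$.
\end{lemma}

\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{ass:cost} and~\ref{ass:spec} hold with $\nu=1$, and let the data be periodic. For almost every profile $d$ that satisfies Assumption~\ref{ass:rec}, there is a constant $C$, depending on $d$, such that for all $N>\tau$,
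\[
\rho(N)\le C\,\frac{\log^2N}{N},\qquad\text{and}\qquad\rho(N)\le\frac CN\quad\text{in the QP case.}
\]
By \eqref{eq:avg}, the same bounds hold for the closed-loop loss per step.
\end{theorem}

\noindent\textbf{Proof}. Since $\rho(N)$ is bounded, we may assume that $N$ is large. Let $d$ be as in Lemma~\ref{lem:growth}, with $R=\max\{D,P+\|p^\star_0\|\}$. Consider an optimal trajectory on a window of length $N-1$, sampled as in \eqref{eq:h}. Then $cN\le K\le N$. Put $\Lambda=1+\log K$, or $\Lambda=1$ in the QP case.

\emph{Step 1: a local energy bound.} We claim that, whenever $M\ge1$ and $[j,j+3M]\subseteq[0,K]$,
\begin{equation}\label{eq:energy}
\sum_{i=j+M}^{j+2M-1}\big(G(\pi_i,\pi_{i+1})+\|\Delta e_i\|^2\big)\le C\big(h_{j+3M}-h_j+1/M\big).
\end{equation}
For the terms $G$ this follows from \eqref{eq:h}. Next, $e_{i+1}=A^Te_i+b_i$, where $A^T$ is the $T$-th power of $A$, and $\|b_i\|^2\le C\Delta h_i$ by \eqref{eq:L} and \eqref{eq:h}. As $\nu=1$, the space $\R^n$ is the direct sum of $\ker(A-I)$ and the stable and unstable subspaces of $A$. The component of $\Delta e_i$ in $\ker(A-I)$ is that of $b_i$. Solve for the stable component of $e_i$ forwards from $j$, and for the unstable component backwards from $j+3M$. With some $\lambda\in(0,1)$, both are bounded by
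\[
C\Big(\lambda^{i-j}+\lambda^{j+3M-i}+\sum_{l=j}^{j+3M-1}\lambda^{|i-l|}\|b_l\|\Big).
\]
Young's convolution inequality and $\lambda^{2M}\le C/M$ now give \eqref{eq:energy}.

\emph{Step 2: $h$ is small away from the ends.} Let $j$ maximise $(K-j)h_j$. If $h_j\le0$ or $K-j<6$, the maximum is at most $C$. Otherwise put $M=\lfloor(K-j)/6\rfloor$. Maximality gives $h_{j+3M}\le2h_j$, and monotonicity gives $h_i\ge h_j$ on $[j+M,j+2M]$. Lemma~\ref{lem:orth} on this interval and \eqref{eq:energy} yield
\[
h_j\le C\big(\Lambda\sqrt{h_j/M}+\Lambda^2/M\big),\qquad\text{hence}\qquad h_j\le C\Lambda^2/M .
\]
So the maximum is at most $C\Lambda^2$. The same argument applies to a maximiser of $-jh_j$, with the interval $[j-3M,j]$ and $M=\lfloor j/6\rfloor$. Thus
\begin{equation}\label{eq:hbound}
-C\Lambda^2/j\le h_j\le C\Lambda^2/(K-j)\qquad(0<j<K).
\end{equation}

\emph{Step 3: four trajectories.} Put $M=\lfloor K/5\rfloor$. By \eqref{eq:hbound}, and \eqref{eq:energy} with $j=M$, each of the four trajectories in Lemma~\ref{lem:four} has energy at most $C\Lambda^2/K$ on $[2M,3M]$. Apply Lemma~\ref{lem:orth} on this interval, with one common $E=C\Lambda^2/K$, to the pairs $(\pi^a,e^b)$ with $a\in\{1,2\}$ and $b\in\{3,4\}$. Averaging \eqref{eq:four} with the common weights $q$ gives
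\[
\Gamma\le\sum_{j=0}^Mq_j\ip{\pi^1_{2M+j}-\pi^2_{2M+j}}{e^3_{2M+j}-e^4_{2M+j}}\le C\Lambda^2/K .\qquad\square
\]

\section{Extension to non-periodic costs and demands}\label{sec:tv}

Without periodicity there are no optimal orbits to compare with. The role of $\omega$ is then played by the kink of the optimal average cost as a function of the base demand. Replace $d_t$ by $d_t+\theta$, where the offset $\theta\in\R^n$ is constant in time and is part of the forecast.

\begin{assumption}\label{ass:offset}
There is $\bar\sigma>0$ such that Assumption~\ref{ass:rec} holds, with common $\tau$ and $r$, for all offsets $\theta\in[-3\bar\sigma,3\bar\sigma]^n$.
\end{assumption}

Let $\Phi_{t,s}(\theta)$ be the least average stage cost of an admissible trajectory on $[t,s]$ with free endpoints. With the unit vectors $\mathbf 1_i$, define
\[
\kappa_{t,s}(\theta,\eta)=\frac1\eta\sum_{i=1}^n\big[\Phi_{t,s}(\theta+\eta\mathbf 1_i)+\Phi_{t,s}(\theta-\eta\mathbf 1_i)-2\Phi_{t,s}(\theta)\big]\ \ge0 .
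\]
This number is obtained from $2n+1$ convex programs. In this section, $C$ depends only on $A,B,\X,\U$ and $\bar\ell,\alpha,\tau,r,\bar g,\bar\sigma$.

\begin{proposition}\label{prop:kink}
Let Assumptions~\ref{ass:cost}, \ref{ass:spec} and~\ref{ass:offset} hold. For every offset $\theta\in[-\bar\sigma,\bar\sigma]^n$, $0<\eta\le\bar\sigma$ and $K=s-t\ge2\tau$,
\[
\rho_{t,s}\le2D\,\kappa_{t,s}(\theta,\eta)+C\eta^{-1}K^{-1/(2\nu)} .
\]
\end{proposition}

\noindent\textbf{Proof}. Take the four trajectories of Lemma~\ref{lem:four} and put $e_k=x^3_k-x^4_k$. Sums over $k$ run from $t+\tau$ to $s-1$.

Apply \eqref{eq:stage} to trajectory $3$ at the point $(x^4_k,u^4_k)$, and vice versa. Adding the results gives $\alpha\|u^3_k-u^4_k\|^2\le\Delta\ip{p^3_k-p^4_k}{e_k}$. Hence $\sum_k\|e_{k+1}-Ae_k\|^2\le C$. Extend $e_{t+\tau},\dots,e_s$ periodically, which adds one bounded term to this sum, and let $\hat e$ be its unitary discrete Fourier transform. By Assumption~\ref{ass:spec}, $\|(zI-A)v\|\ge c|z-1|^\nu\|v\|$ for $|z|=1$. Parseval's identity gives
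\[
\sum_z|z-1|^{2\nu}\|\hat e(z)\|^2\le C,\qquad\sum_z\|\hat e(z)\|^2\le KD^2.
\]
By H\"older's inequality $\sum_k\|\Delta e_k\|^2\le CK^{1-1/\nu}$, and therefore
\begin{equation}\label{eq:slow}
\sum_k\|\Delta e_k\|\le CK^{1-1/(2\nu)} .
\end{equation}

Fix $i$ and let $(y^\pm,v^\pm)$ attain $\Phi_{t,s}(\theta\pm\eta\mathbf 1_i)$. For $a\in\{1,2\}$, \eqref{eq:stage} gives
\[
\ell_k(y^\pm_k,v^\pm_k)-\ell_k(x^a_k,u^a_k)\ge\Delta\ip{p^a_k}{y^\pm_k-x^a_k}\mp\eta\,p^a_{k+1,i}.
\]
Put $\gamma_k=\ell_k(y^+_k,v^+_k)+\ell_k(y^-_k,v^-_k)-\ell_k(x^1_k,u^1_k)-\ell_k(x^2_k,u^2_k)$. Pairing $a=1$ with $y^\mp$ and $a=2$ with $y^\pm$ yields the two inequalities
\[
\gamma_k\ge\Delta\beta^\pm_k\pm\eta\,(p^1_{k+1,i}-p^2_{k+1,i}),
\]
where $\beta^\pm_k=\ip{p^1_k}{y^\mp_k-x^1_k}+\ip{p^2_k}{y^\pm_k-x^2_k}$ satisfies $|\beta^\pm_k|\le2PD$. Multiply them by the nonnegative weights $(D\pm e_{k+1,i})/2$, add, and sum by parts over $k$. This gives
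\[
\eta\sum_k(p^1_{k+1,i}-p^2_{k+1,i})\,e_{k+1,i}\le D\sum_k\gamma_k+C+C\sum_k\|\Delta e_k\| .
\]
The stage costs of trajectories $1$ and $2$ on $[t,s]$ each sum to at least $K\Phi_{t,s}(\theta)$. So $\sum_k\gamma_k$ is at most $K$ times the $i$-th bracket in $\kappa_{t,s}$, plus $2\tau\bar\ell$. Summing over $i$ and using \eqref{eq:four} and \eqref{eq:slow}, we obtain
\[
\eta(K-\tau)\Gamma\le DK\eta\,\kappa_{t,s}(\theta,\eta)+CK^{1-1/(2\nu)} .
\]
Since $K-\tau\ge K/2$, the claim follows. $\square$

\begin{theorem}\label{thm:tv}
Let Assumptions~\ref{ass:cost}, \ref{ass:spec} and~\ref{ass:offset} hold, and let $0<\sigma\le\bar\sigma$, $N>2\tau$ and $H\ge1$. There is a continuous function $Q\ge0$ on $[-\sigma,\sigma]^n$, with mean value at most $C\sigma^{-1/2}N^{-1/(4\nu)}$, that has the following property. For every offset $\theta$ in this cube and every $x_0$ in the corresponding set $\F_0$, every closed-loop trajectory satisfies
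\[
\frac1H\Big(\sum_{t=0}^{H-1}\ell_t(x_t,u_t)-V^0_{0,H}(x_0)\Big)\le Q(\theta)+\frac{2\bar g}{H}.
\]
\end{theorem}

\noindent\textbf{Proof}. The function $\Phi_{t,s}$ is convex and finite on $[-3\bar\sigma,3\bar\sigma]^n$, with oscillation at most $\bar\ell$. On $[-2\bar\sigma,2\bar\sigma]^n$ it is therefore Lipschitz in each coordinate, with constant $\bar\ell/\bar\sigma$. Let $f$ be its restriction to a coordinate line and put $F(a)=f(a)-f(a-\eta)$. Then
\[
\int_{-\sigma}^{\sigma}\big(f(a+\eta)+f(a-\eta)-2f(a)\big)\,da=\int_\sigma^{\sigma+\eta}F-\int_{-\sigma}^{-\sigma+\eta}F\le\frac{2\bar\ell\eta^2}{\bar\sigma}.
\]
So the mean of $\kappa_{t,s}(\cdot,\eta)$ over $[-\sigma,\sigma]^n$ is at most $C\eta/\sigma$. Take $K=N-1$ and $\eta=\sqrt{\sigma\bar\sigma}\,K^{-1/(4\nu)}$. Let $Q$ be the average over $t<H$ of the bounds on $\rho_{t+1,t+N}$ from Proposition~\ref{prop:kink}. The result follows from \eqref{eq:regret}. $\square$

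The theorem averages over $n$ numbers only, however long the operation lasts. No statistical model of the tariffs or demands is involved.

\section{Case studies}\label{sec:cases}

Both examples use the plain scheme with an input-only cost, and both belong to the QP case.

\subsection{A tank network on which no horizon suffices}

\begin{proposition}\label{prop:fail}
There is a network of eight tanks, with $A=I$, box constraints, $T=2$ and $\ell_t(u)=c_t^\top u+\frac12\|u\|^2$, $c_t>0$, that satisfies Assumptions~\ref{ass:cost}--\ref{ass:rec} and has the following property. From one fixed initial state, the average cost of the plain scheme is at least $\ell^\star+3/2$ for every $N\ge5$.
\end{proposition}

\noindent\textbf{Proof}. For $b\in\{0,1\}$ we construct a network of four tanks on which the loss is at least $3/2$ for all $N\ge5$ with $N\equiv b\pmod2$. The disjoint union of the two networks then proves the claim.

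\emph{The network.} Levels lie in $[0,1]$ and pump flows in $[0,2]$. At even steps, tank 1 receives one unit from outside and tank 2 loses one. At odd steps the roles are exchanged. We call the receiving tank \emph{wet} and the other one \emph{dry}. The steps $t\equiv b\pmod 2$ are \emph{supply steps}. Tank 3 loses one unit at each supply step, and tank 4 receives one unit at each other step. Every tank has a filling pump and a draining pump, and there are four transfer pumps $1\to2$, $2\to1$, $1\to3$ and $4\to3$. All tariffs equal $20$, with the following exceptions.
\begin{center}
\begin{tabular}{lll}
\hline
Pump & Steps & Tariff\\
\hline
$1\to2$ and $2\to1$ & all & $1$\\
$1\to3$ & even & $6$\\
drain of tank 2 & odd & $3$\\
$4\to3$ & supply & $6$\\
\hline
\end{tabular}
\end{center}
The filling and draining pumps can bring all levels to $1/2$ in one step, so Assumption~\ref{ass:rec} holds with $\tau=1$. Let $\chi_t=1$ at supply steps and $\chi_t=0$ otherwise. Starting from $(0,1,0,\chi_0)$ and running only $4\to3$, with unit flow at supply steps, gives an admissible periodic reference orbit.

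\emph{The optimal plan.} Let $x_t=(1,1,0,\chi_t)$ and number the steps of the horizon by $k=0,\dots,N-1$. The last one is a supply step exactly when $t$ is odd. Consider the following plan, in which all flows not mentioned are zero.
\begin{itemize}
\item At $k=0$, pump one unit from the wet to the dry tank.
\item At $k=1$, remove one unit from the wet tank, through $1\to3$ if $t$ is odd and through the drain of tank 2 if $t$ is even.
\item Run $4\to3$ with unit flow at every supply step other than $k=N-1$.
\end{itemize}
The plan is admissible. After each step, the tank that was wet is full. At the end, tank 3 is empty and tank 4 is full. For odd $t$, tank 4 is also full before the last step.

To verify optimality, assign a price to each tank at each step, and set all prices to zero after the last step. The \emph{gain} of a pump is the price at its outlet minus the price at its inlet, the outside having price zero. The KKT conditions are as follows. A price may rise between two steps only if the tank is full, and fall only if it is empty. An idle pump has gain at most its tariff, and a pump with unit flow has gain equal to its tariff plus one. At step $k$, give the wet tank the price $q_k$ and the dry tank the price $q_{k+1}$, and use these values:
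\begin{center}
\begin{tabular}{llll}
\hline
 & $q_0,q_1,q_2,\dots$ & Tank 3 & Tank 4\\
\hline
$t$ odd & $-3,-1,0,0,\dots$ & $6$ & $-1$, but $0$ at $k=N-1$\\
$t$ even & $-6,-4,-3,-2,-1,0,0,\dots$ & $0$ & $-7$\\
\hline
\end{tabular}
\end{center}
The price of a dry tank does not change at the next step; at the end this uses $q_N=0$. The price of a wet tank does not fall, and that tank is full. The price changes of tanks 3 and 4 occur at the levels noted above.

The gain from wet to dry is $2$ at $k=0$ and lies in $[0,1]$ afterwards. At even steps the gain of $1\to3$ is $7$ when it runs and at most $6$ otherwise. At odd steps the gain of the drain of tank 2 is $4$ when it runs and at most $3$ otherwise. At supply steps the gain of $4\to3$ is $7$ when it runs and $6$ otherwise. All remaining gains are below $20$. So the plan is optimal, and it is the only optimal plan by strict convexity.

\emph{The closed loop.} The first input of the plan leads to $x_{t+1}=(1,1,0,\chi_{t+1})$. From $x_0=(1,1,0,\chi_0)$, the scheme therefore moves one unit between tanks 1 and 2 at every step, and always postpones its removal. This costs $3/2$ per step more than the reference orbit. $\square$

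\begin{remark}
Over one period, this network is strictly dissipative with respect to its set of optimal orbits. Indeed, a segment with zero rotated cost uses $u^\star$ by \eqref{eq:L}, and since $A=I$ it is an optimal orbit. This is the kind of condition under which \citet{arastou2026} prove convergence with a terminal set. Proposition~\ref{prop:fail} shows that it does not suffice for the plain one-step scheme. By Theorem~\ref{thm:rate}, the same network has loss $O(1/N)$ for almost every nearby demand profile.
\end{remark}

\subsection{Sharpness of the rate}

\begin{proposition}\label{prop:sharp}
There is a time-invariant system in the QP case, with an input-only cost and $\nu=1$, such that the following holds for all constant demands $d$ in a neighbourhood of $0$. Assumptions~\ref{ass:cost}--\ref{ass:rec} are satisfied, and for every sufficiently large even $N$ the plain scheme has an equilibrium with stage cost at least $\ell^\star+1/(3N)$.
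\end{proposition}

\noindent\textbf{Proof}. Let $x=(y,\xi,z)$, $u=(v,w,w')$, $d=(d^1,d^2,d^3)$ and
\begin{gather*}
y^+=v+d^1,\qquad\xi^+=y+v+w+d^2,\qquad z^+=2z-w+w'+d^3,\\
\X=[-1,1]\times[0,6]\times[-\tfrac12,\tfrac12],\qquad\U=[-1,1]\times[0,6]^2,\qquad\ell(u)=2v+3w+\tfrac12\|u\|^2 .
\end{gather*}
The eigenvalues of $A$ are $0,0,2$. For small $d$, the input $(0,3,3-2z)$ verifies Assumption~\ref{ass:rec} with $\tau=1$.

There is an admissible steady state with $v=-(d^1+d^2)/2$, $w=w'=\xi=0$ and $z=-d^3$. Measure all variables and the cost relative to it, so that $\ell^\star\le0$. The demand then disappears from the dynamics. The upper bound on $z$ becomes $\bar z=\frac12+d^3$, and the cost becomes $2bv+3w+\frac12\|u\|^2$ with $b=1-(d^1+d^2)/4$.

For even $N$, put $\zeta=2^{2-N}\bar z$ and define $a$ and $f$ by
\begin{equation}\label{eq:ac}
f=\tfrac32a-\zeta,\qquad3f(N-1)+\tfrac52a-2\zeta=4b-3 .
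\end{equation}
As $N\to\infty$ and $d\to0$, we have $aN\to2/9$ and $fN\to1/3$. From the state $(-a/2,0,a)$, consider the plan
\[
v_0=-a/2,\qquad v_k=(-1)^kf\ \ (k\ge1),\qquad w_0=a,\qquad w_1=2a-\zeta,
\]
with all other inputs zero. It gives $\xi_k\equiv0$, $z_1=a$ and $z_k=2^{k-N}\bar z$ for $k\ge2$. So it is admissible for large $N$ and small $d$.

Attach a multiplier $\lambda_k$ to the constraint $\xi_{k+1}\ge0$ and a multiplier $\psi$ to the constraint $2^{1-N}(z_N-\bar z)\le0$. If these are nonnegative, the KKT conditions reduce to
\[
2b+v_k=\lambda_k+\lambda_{k+1},\qquad3+w_k-\lambda_k\ge2^{-k}\psi\qquad(0\le k<N),
\]
with $\lambda_N=0$ and with equality in the second relation for $k=0,1$. Take
\[
\lambda_0=f(N-1)-\tfrac a2,\qquad\lambda_k=b+(-1)^k\big(f(N-k)-b\big)\ \ (k\ge1),\qquad\psi=3+a-\lambda_0 .
\]
The first relation holds by substitution, and the equality for $k=1$ is \eqref{eq:ac}. For large $N$ and small $d$, we have $0\le\lambda_k\le2b$, and $\psi$ is close to $8/3$. Hence $3-\lambda_k\ge3-2b>\psi/4$, which gives the inequalities for $k\ge2$.

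The plan is thus the unique minimiser. Its first input returns the state $(-a/2,0,a)$, at a stage cost of at least $(3-b)a$. Since $(3-b)aN\to4/9$, the claim follows. $\square$

\begin{remark}
Strong convexity cannot be weakened to convexity in the almost-everywhere statement. Delete the term $\frac12\|u\|^2$ above, and take the same plan with $a=\bar z$ and $f=\frac32a-\zeta$. It is optimal for every even $N$, with multipliers $\lambda_k=1-(-1)^k$, $\psi=2$, and $1$ for the constraint $z_1\le\bar z$. For all small $d$, this gives a closed-loop trajectory that loses at least $2\bar z$ per step.
\end{remark}

\section{Conclusion}\label{sec:concl}

We have analysed EMPC without terminal conditions for linear systems that have no unit-circle eigenvalue other than $1$, with recoverable convex constraints and costs that are strongly convex in the input. For periodic data, a continuum of optimal orbits is not by itself an obstacle. The terminal cost is forgotten exactly when the linear storage functions agree up to constants on the optimal set, and this holds for almost every demand. The plain scheme is then near-optimal and, for polytopic constraints, practically stable, without lifting or a state penalty. In the QP case with $\nu=1$, the worst generic loss has exact order $1/N$.

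The constants in the generic bounds depend on the demand, and the stability obtained is practical rather than exact. We do not know whether the logarithm in Theorem~\ref{thm:rate} is needed beyond the QP case, and we do not claim that the exponent in Theorem~\ref{thm:tv} is optimal.

\appendix

\section{Proof of Lemma~\ref{lem:orth}}\label{app:nash}

\emph{The QP case.} Let $q$ be uniform on $\{1,\dots,M\}$. By \eqref{eq:growthQP}, $\pi_j=Y^\top(\pi_j-\pi_{j-1})+r_j$ with $\sum_j\|r_j\|^2\le CE$. Summation by parts and the Cauchy--Schwarz inequality give
\[
\Big|\sum_{j=1}^M\ip{\pi_j}{e_j}\Big|\le C+C\sum_{j<M}\|\Delta e_j\|+C\sum_{j=1}^M\|r_j\|\le C+C\sqrt{ME}.
\]
Dividing by $M$ proves the claim.

\emph{The general case.} We smooth the prices repeatedly and show that their mean square decays like the inverse of the number of smoothing steps. If $M$ is below a fixed constant, or if $E>M$, the claim holds for any $q$, because its left-hand side is at most $R^2$. So let $M$ be large and $E\le M$, and put
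\[
J=\big\lfloor\min\{M/E,\ M^2/\Lambda^2\}\big\rfloor\ge1 .
\]
Extend $\pi$ and $e$ by zero to $\mathbb Z$. The sequence $\gamma_j=G(\pi_j,\pi_{j+1})+\|\Delta e_j\|^2$ is bounded, and $\sum_{j=0}^{M-1}\gamma_j\le E$. Define $(Sf)_j=(f_j+f_{j+1})/2$. For vector sequences $f$ and $f'$,
\begin{equation}\label{eq:carre}
S\ip f{f'}=\ip{Sf}{Sf'}+\tfrac14\ip{\Delta f}{\Delta f'} .
\end{equation}

\emph{Step 1: the weights.} Let $\xi$ be uniform on the integers in $[M/3,2M/3]$, and let $b_1,\dots,b_J$ be uniform on $\{0,1\}$, all independent. For $0\le i\le J$ put
\[
\xi_i=\xi-\lfloor J/2\rfloor+b_1+\dots+b_{J-i},\qquad\E_if=\E f_{\xi_i}.
\]
Then $\E_if=\E_{i+1}Sf$. For $i\in\{0,1\}$, every value of $\xi_i$ has probability at most $C/M$, and the mean of $\xi_i-\xi$ lies in $[-\frac12,\frac12]$. By Hoeffding's inequality, the event $\xi_i\notin[0,M-1]$ has probability at most
\[
2\exp\big(-M^2/(8J)\big)\le2\exp(-\Lambda^2/8)\le CM^{-2}.
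\]
Consequently, for $0\le i<J$,
\begin{equation}\label{eq:Egamma}
\E_{i+1}S^i\gamma=\E_1\gamma\le C(E/M+M^{-2})\le C/J .
\end{equation}
Let $q$ be the law of $\xi_0$ conditioned on $0\le\xi_0\le M$. It depends only on $M$ and $E$. The conditioning event has probability at least $1/2$, so it suffices to bound $|\E_0\ip\pi e|$.

\emph{Step 2: decay of the smoothed prices.} Put $a_i=\E_i\|S^i\pi\|^2\le R^2$ and $\beta_i=(\E_{i+1}\|\Delta S^i\pi\|^2)^{1/2}$. By \eqref{eq:carre},
\begin{equation}\label{eq:dissip}
a_i-a_{i+1}=\beta_i^2/4 .
\end{equation}
Since $G$ is Lipschitz, \eqref{eq:growth} gives $c\|(z+z')/2\|^2\le G(z,z')+C\|z'-z\|$ for $\|z\|,\|z'\|\le R$. Apply this to $z=(S^i\pi)_j$ and $z'=(S^i\pi)_{j+1}$. By convexity, $G(z,z')\le(S^i\gamma)_j$. With \eqref{eq:Egamma}, we obtain a constant $C_1$ such that
\[
a_{i+1}\le C_1(1/J+\beta_i)\qquad(0\le i<J).
\]
We claim that $a_l\le C/l$ for $1\le l\le J$. This is clear if $a_l\le2C_1/J$. Otherwise, for all $i<l$, we have $a_{i+1}\ge a_l>2C_1/J$ and hence $\beta_i\ge a_{i+1}/(2C_1)$. By \eqref{eq:dissip}, $a_i\ge a_{i+1}+ca_{i+1}^2$, so that
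\[
\frac1{a_{i+1}}-\frac1{a_i}\ge\frac c{1+cR^2}.
\]
Summing over $i<l$ proves the claim. By \eqref{eq:dissip} and the Cauchy--Schwarz inequality,
\[
\sum_{l\le i<\min\{2l,J\}}\beta_i\le(4la_l)^{1/2}\le C .
\]
Summing over $l=1,2,4,\dots$ and using $\beta_0\le2R$ and $J\le M^2$ gives $\sum_{i<J}\beta_i\le C\Lambda$.

\emph{Step 3: conclusion.} Applying \eqref{eq:carre} $J$ times gives
\[
\E_0\ip\pi e=\E_J\ip{S^J\pi}{S^Je}+\frac14\sum_{i<J}\E_{i+1}\ip{\Delta S^i\pi}{\Delta S^ie}.
\]
By convexity and \eqref{eq:Egamma}, $\E_{i+1}\|\Delta S^ie\|^2\le C/J$. Therefore
\[
|\E_0\ip\pi e|\le R\sqrt{a_J}+CJ^{-1/2}\sum_{i<J}\beta_i\le C\Lambda J^{-1/2}\le C\Big(\Lambda\sqrt{E/M}+\Lambda^2/M\Big).\qquad\square
\]

\end{document}
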